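# The Reach of the Certainty Factor Model in Probability Theory: a Constant Loss with Reasoning by Cases, a Nearly Logarithmic Loss without

Claude

*Autonomous unpublished manuscript*

**Abstract.** The combination functions of the certainty factor model agree with probability theory only under strong assumptions. We ask how close they can come when the derivation may be chosen freely. We consider positive Boolean combinations of independent pieces of evidence, and derivations of any size whose steps are guaranteed to bound the probability from above. With sequential combination, parallel combination and the minimum, a hypothesis made of ℓ disjunctions can force a loss of order log ℓ / log log ℓ in the probabilities of the evidence. Thus the Harris and van den Berg–Kesten inequalities cannot remove the logarithm from the Kahn–Kalai theorem. If the maximum may also be applied to mutually exclusive cases, the loss is bounded by an absolute constant. Every positive hypothesis h then has one derivation D with P_p(h) ≤ CF_p(D) ≤ P_{Kp}(h) for all evidence probabilities p, where K = 2²².

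## 1. INTRODUCTION

The certainty factor model of Shortliffe and Buchanan [2] computes a degree of belief along a derivation. For confirming evidence it uses four functions: the product for sequential composition, x ⊕ y = x + y − xy for parallel composition, the minimum for conjunction, and the maximum for disjunction.

Van der Gaag [1] made the derivation an explicit argument of the certainty factor and examined the functions one step at a time. She found assumptions under which the first two are exact, and found no natural assumptions for the last two. She left open how large the error is when such assumptions fail. Other probabilistic readings are due to Adams [3], Heckerman [4], Wise and Henrion [5] and Lucas [6]; see [7] for a recent survey of combination rules.

A fixed derivation can be arbitrarily wrong, since it may count the same evidence many times. We therefore ask about the best derivation. Can knowledge always be organised so that the combination functions come close to the probability? The question has three components.

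1. *Evidence and hypotheses.* The pieces of evidence are independent, and a hypothesis is a positive Boolean combination of them. An uncertain rule counts as one more piece of evidence, namely that the rule is valid. We treat confirming evidence only and read a certainty factor as a probability. This is the limit of the measure of belief for vanishing priors.

2. *Sound derivations.* Each step must carry a guarantee that its value is at least the probability. The size of a derivation is not restricted.

3. *Loss.* A derivation loses a factor K if its value is at most the probability obtained by making every piece of evidence K times as likely.

The closest earlier result is the theorem of Park and Pham [13], conjectured by Kahn and Kalai [12]. For equally likely evidence and at probability level 1/2, it says that a well-chosen union bound loses O(log ℓ), where ℓ is the largest size of a minimal set of evidence proving the hypothesis. The logarithm is needed for a conjunction of ℓ disjoint disjunctions [12]. On that example the certainty factor functions are exact, which suggests that they might remove the logarithm in general.

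We show that this depends on the maximum.

- Without it, the worst-case loss is at least of order log ℓ / log log ℓ (Theorem 4.1). This remains true for any other sound binary combination functions. The example uses exponentially many pieces of evidence.
- With the maximum applied to cases, the loss is at most an absolute constant, for every positive hypothesis and all evidence probabilities (Theorem 5.1).

Upper bounds obtained by treating dependent events as independent go back to Esary and Proschan [8], and are studied by Gatterbauer and Suciu [9]. Our concern is how good the best such bound can be. Two familiar ideas enter the proofs. Section 4 bounds the cost of covers from below by means of a spread measure, as in [15]. Section 5 separates the large jumps of a martingale from the small ones, in the manner of Davis [16].

## 2. ELEMENTARY PROBABILITY THEORY

An outcome is the set X ⊆ {1,…,n} of pieces of evidence that are true. The event i ∈ X is denoted by e_i. For p ∈ [0,1]ⁿ, let P_p be the probability function under which the e_i are independent and have probabilities p_i. The vector Kp has entries min(1, Kp_i). A single number p stands for the constant vector.

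**DEFINITION 2.1.** An event h is a *positive hypothesis* if X ∈ h and X ⊆ Y imply Y ∈ h. Its *width* is the largest size of a minimal member. For positive g and h, the event g □ h consists of the sets that contain a member of g and a disjoint member of h.

The operation □ is associative and commutative. We use the following published results.

**PROPOSITION 2.1** (Harris [10]; van den Berg and Kesten [11]). *For positive g and h,*

$$P_p(g\cup h)\le P_p(g)\oplus P_p(h),\qquad P_p(g\,\square\,h)\le P_p(g)\,P_p(h).$$

**PROPOSITION 2.2** (Park and Pham [13]). *There is a constant C with the following property. Let h have width at most ℓ, where ℓ ≥ 2, and let p be a number with P_p(h) ≤ 1/2. Then there is a family 𝒢 of sets such that each member of h contains a member of 𝒢, and*

$$\sum_{S\in\mathcal G}\Big(\frac{p}{C\ln \ell}\Big)^{|S|}\le \frac12 .$$

We call λ(x) = −ln(1 − x) the *weight* of x ∈ [0,1]. It satisfies λ(x ⊕ y) = λ(x) + λ(y) and x ≤ λ(x). For x ≤ 1/2 it also satisfies λ(x) ≤ 2x.

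## 3. A FORMAL DESCRIPTION OF SOUND DERIVATIONS

We define derivations, their certainty factors, and the positive hypotheses they *cover*, by simultaneous recursion. Covering does not depend on p.

### 3.1. Plain Derivations

**DEFINITION 3.1.**

1. The derivation **0** covers the empty event, and **1** covers every positive hypothesis. Their certainty factors are 0 and 1.
2. The derivation e_i covers every positive h ⊆ e_i, and CF_p(e_i) = p_i.
3. Let D₁ and D₂ cover h₁ and h₂, with certainty factors x and y. They may be composed as follows.

| derivation | covers every positive h contained in | certainty factor |
|---|---|---|
| D₁ ∥ D₂ | h₁ ∪ h₂ | x ⊕ y |
| D₁ ∘ D₂ | h₁ □ h₂ | xy |
| D₁ & D₂ | h₁ ∩ h₂ | min(x, y) |

A derivation built by these clauses alone is called *plain*.

Sequential composition is here symmetric, and so more liberal than in [1]. The two derivations may mention the same evidence, provided that the hypothesis can always be proved without using any piece twice.

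The three functions cannot be improved.

**PROPOSITION 3.1.** *Suppose F_∥, F_∘ and F_& bound the probabilities of h₁ ∪ h₂, h₁ □ h₂ and h₁ ∩ h₂ from above in terms of P_p(h₁) and P_p(h₂), for all positive h₁, h₂ and all p. Evaluating a plain derivation with these functions gives at least its certainty factor.*

PROOF. Taking h₁ = e₁ and h₂ = e₂ shows that F_∥(x,y) ≥ x ⊕ y and F_∘(x,y) ≥ xy. Taking e₁ and e₁ ∪ e₂, in either order, shows that F_&(x,y) ≥ min(x,y). The functions of the model are nondecreasing, so the claim follows by induction. ∎

### 3.2. Derivations with Cases

The maximum is not a sound bound for an arbitrary disjunction. It is sound for a distinction into cases: if a bound holds in each case, the largest of these bounds holds overall. We express this by a tree of questions.

For a node ω of such a tree, let Y(ω) be the set of pieces of evidence answered *yes* on the path to ω. Let h_ω be the hypothesis h with all answers on that path substituted. It is again a positive hypothesis.

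**DEFINITION 3.2.** A *consultation* covering h consists of the following.

1. A finite binary tree. Each inner node asks whether some e_i is true, and no question is repeated along a path. Each question is marked as a *case question* or a *rule question*. The yes-child of a rule question is a leaf, called a *rule leaf*.
2. For each leaf ω, a derivation D_ω covering h_ω.
3. A set of *deferred* leaves, none of which is a rule leaf.
4. A positive intermediate hypothesis g that contains Y(ω) for each deferred leaf ω, and a derivation D_g covering g.

Put t(ω) = 0 at a deferred leaf and t(ω) = CF_p(D_ω) at any other leaf. At a node that asks e_i, with yes-child ω₁ and no-child ω₀, put

$$t(\omega)=\begin{cases}\max\{t(\omega_1),\,t(\omega_0)\}&\text{for a case question,}\\ \big(p_i\,t(\omega_1)\big)\oplus t(\omega_0)&\text{for a rule question.}\end{cases}$$

Let M be the maximum of CF_p(D_ω) over the deferred leaves, or 0 if there are none. The certainty factor of the consultation is

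$$t(\text{root})\ \oplus\ \big(CF_p(D_g)\cdot M\big).$$

A *derivation with cases* is built by Definitions 3.1 and 3.2 together.

The last formula has a simple reading. Either the tree itself concludes h, or g is established first and h is concluded in one of the cases that establish g. Only the four functions of the model occur. The weighted average p_i x + (1 − p_i)y, which would make exact evaluation trivial, is not available.

By induction, a derivation that covers h also covers every positive hypothesis contained in h.

### 3.3. Summary

Both kinds of derivation are sound.

**THEOREM 3.1.** *If D covers h, then P_p(h) ≤ CF_p(D) for every p.*

PROOF. We use induction on D. The clauses of Definition 3.1 follow from Proposition 2.1.

Consider a consultation. Given an outcome X, walk down the tree, answering case questions according to X and answering *no* to all rule questions. Let r(ω) be the probability that this walk, started at ω, ends in a deferred leaf. We claim that

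$$P_p(h_\omega)\le t(\omega)\oplus\big(r(\omega)M\big).$$

At a leaf this is the induction hypothesis. At an inner node that asks e_i,

$$P_p(h_\omega)=p_iP_p(h_{\omega_1})+(1-p_i)P_p(h_{\omega_0}).$$

For a case question, r(ω) is the same average of r(ω₁) and r(ω₀). The claim follows because ⊕ is nondecreasing and affine in each argument. For a rule question, r(ω) = r(ω₀) and P_p(h_{ω₁}) ≤ t(ω₁). The claim follows from p_i x + (1 − p_i)y ≤ (p_i x) ⊕ y.

If the walk from the root ends in a deferred leaf ω, then X ⊇ Y(ω), so X ∈ g. Hence r(root) ≤ P_p(g) ≤ CF_p(D_g). ∎

## 4. AN ANALYSIS OF PLAIN DERIVATIONS

A plain derivation improves on the union bound by multiplying many factors close to 1. Such factors must be proved from disjoint evidence. We construct a conjunction of disjunctions that share evidence on every scale. Whatever the number of factors, a comparatively small set of evidence is then needed by too many of them.

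### 4.1. The Hypothesis

Let d ≥ 2 be an integer. Put

$$N=2^d,\qquad L=\lceil\ln 3d\rceil,\qquad w=(dN)^N,\qquad \Lambda=2500 .$$

**DEFINITION 4.1.** The hypothesis h_N is the conjunction of N disjunctions over two kinds of evidence.

1. *Private evidence.* For each j there is a block Z_j of Lw pieces. They occur in the j-th disjunction only.
2. *Shared evidence.* For i = 1,…,d, *level i* consists of the triples (i, σ, a) with σ ∈ {1,…,2^i} and a ∈ {1,…,dN}^N. Such a triple occurs in the j-th disjunction if a_j ≤ N/2^i.

The width of h_N is at most N. Level i has 2^i w pieces. A uniformly chosen piece of level i occurs in each disjunction independently, with probability θ_i = 1/(d·2^i).

Let P^{(s)} denote P_p for p = 1 − e^{−s/w}. It can be generated by giving each piece of evidence an independent Poisson count of mean s/w, and calling the piece true if its count is positive. The total count m_i of level i is then Poisson with mean 2^i s. Given m_i, the level consists of m_i independent uniform draws. It therefore satisfies each disjunction independently, with probability 1 − (1 − θ_i)^{m_i}.

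Throughout this section derivations are evaluated at

$$p_N=1-e^{-\Lambda/w}.$$

**PROPOSITION 4.1.** *For K_N = (ln N)/(12ΛL),*

$$P_{K_Np_N}(h_N)\le 1/L+e^{-\sqrt N}.$$

PROOF. Put s = 2K_NΛ = (ln N)/(6L). Since s ≤ w, we have K_N p_N ≤ s/(2w) ≤ 1 − e^{−s/w}. So it suffices to bound P^{(s)}(h_N).

The sum U = Σ m_iθ_i has mean s. Hence U ≤ sL except with probability 1/L. Given counts m₁,…,m_d with U ≤ sL, the disjunctions are false independently, each with probability

$$e^{-sL}\prod_i(1-\theta_i)^{m_i}\ \ge\ e^{-sL-2U}\ \ge\ N^{-1/2}.$$

All of them are then true with probability at most e^{−√N}. ∎

### 4.2. A Probability Function Concentrated on the Hypothesis

Let Π be the vector of Poisson counts of mean 1/w on the shared evidence. Independently, choose ζ_j uniformly from Z_j for each j. Let X(Π,ζ) consist of the shared pieces with positive count, together with ζ_j for each disjunction j that these pieces leave unsatisfied. Let μ be the distribution of X(Π,ζ). By construction, μ(h_N) = 1.

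**PROPOSITION 4.2.** *For every set T of evidence and every positive g,*

$$\mu\{X: T\subseteq X,\ X\setminus T\in g\}\le w^{-|T|}\mu(g).$$

PROOF. Let T′ be the shared part of T. We may assume that T has at most one piece in each private block, since otherwise the event has probability 0. Let X⁻(Π,ζ) be X(Π,ζ) with the private blocks that meet T removed. It does not depend on the ζ_j of those blocks.

Suppose the event occurs. Then those ζ_j take prescribed values, each of probability at most 1/w. Moreover, Π = Π′ + 1_{T′} for a nonnegative count vector Π′. Lowering counts can only leave more disjunctions unsatisfied, so

$$X(\Pi,\zeta)\setminus T\subseteq X^-(\Pi',\zeta).$$

Hence X⁻(Π′,ζ) ∈ g. For every count vector v, the Poisson formula gives

$$\Pr(\Pi=v+1_{T'})\le w^{-|T'|}\Pr(\Pi=v).$$

Summing over v bounds the probability of the event by w^{−|T|} Pr(X⁻(Π,ζ) ∈ g), which is at most w^{−|T|} μ(g). ∎

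The next proposition shows that μ obeys a weak form of the van den Berg–Kesten inequality, with the failure probabilities of P^{(1)} in place of its own.

**PROPOSITION 4.3.** *Let g₁,…,g_l be positive, and put G = Σ_j (1 − P^{(1)}(g_j)). Then*

$$\mu(g_1\square\cdots\square g_l)\le 4e^{-G/224}.$$

PROOF. Put k = ⌊G/4⌋. For k < 8 the bound exceeds 1, so assume k ≥ 8.

Each summand of G is at most 1. We can therefore form k disjoint groups of the g_j, the summands of each group totalling between 3 and 4. Let H₁,…,H_k be the □-products of the groups. By Proposition 2.1, each has P^{(1)}-probability at most e^{−3}.

Let B be the positive event that at least k/2 of H₁,…,H_k occur disjointly. Applying Proposition 2.1 again,

$$P^{(1)}(B)\le 2^ke^{-3k/2}\le e^{-0.8k}.$$

If X ∈ g₁ □ ⋯ □ g_l, then X remains in B after the deletion of any k/2 or fewer pieces.

Let s be the power of 2 with k/8 < s ≤ k/4. We distinguish two cases.

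*Case s > N.* Delete the private pieces of X, of which there are at most N. What remains is the shared part of a sample from P^{(1)}. So the probability to be bounded is at most P^{(1)}(B).

*Case s = 2^i with 1 ≤ i ≤ d.* The count m_i is Poisson with mean s. By Chernoff's bounds, s/2 ≤ m_i ≤ 2s except with probability 2e^{−s/7} ≤ 2e^{−k/56}. Condition on such a value of m_i and delete level i. This removes at most k/2 pieces.

What remains is contained in the set X′ consisting of the true shared pieces of the other levels, together with ζ_j for each disjunction j not satisfied *by level i*. Level i satisfies the disjunctions independently of one another and of the other levels, each with probability at least

$$1-e^{-1/(2d)}\ge \frac1{3d}\ge e^{-L}.$$

So the blocks of X′ are independent. Each is empty with probability at least e^{−L}, and otherwise consists of one uniform piece. Under P^{(1)} a block is empty with probability exactly e^{−L}, and a piece chosen uniformly from its true pieces is uniform on the block. Thus X′ can be coupled to lie inside a sample from P^{(1)}, and it belongs to B with probability at most P^{(1)}(B).

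In both cases the probability is at most 3e^{−k/56}. Since k ≥ G/4 − 1, this is at most 4e^{−G/224}. ∎

### 4.3. From Single Steps to Complete Derivations

**DEFINITION 4.2.** A *term* consists of a set T of evidence and a possibly empty list g₁,…,g_l of positive hypotheses. It denotes the event that T ⊆ X and X∖T ∈ g₁ □ ⋯ □ g_l, where an empty product is the sure event. Its *price* is

$$w^{-|T|}\exp\Big(-\frac1{224}\sum_j\big(1-P^{(1)}(g_j)\big)\Big).$$

For positive h, let c(h) be the infimum of the total price of a finite family of terms whose union contains h.

The function c is nondecreasing and at most 1. It satisfies

$$c(g\cup h)\le c(g)+c(h),\qquad c(g\,\square\,h)\le c(g)\,c(h).$$

For the second inequality, pair the terms of the two families. For each pair with disjoint sets T, unite the sets and concatenate the lists. Propositions 4.2 and 4.3 give

$$\mu(h)\le 4c(h).\tag{1}$$

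Suppose that D covers h and that its certainty factor has weight b. A sample from P^{(Λ)} is the union of Λ independent samples from P^{(1)}. As in [14], this gives

$$1-P^{(\Lambda)}(h)\le\big(1-P^{(1)}(h)\big)^{\Lambda}.$$

By Theorem 3.1 the left side is at least e^{−b}. The single term with T empty and list h therefore shows that

$$c(h)\le \exp\big(-e^{-b/\Lambda}/224\big).\tag{2}$$

The sequential composition of derivations of weights a and b has weight

$$\psi(a,b)=-\ln\big(e^{-a}+e^{-b}-e^{-a-b}\big).$$

**LEMMA 4.1.** *For 0 ≤ a ≤ b ≤ ∞,*

$$\psi(a,b)\ \ge\ \min(a,\Lambda)\cdot\min\Big\{\frac b\Lambda,\ \exp\big(-e^{-b/\Lambda}/224\big)\Big\}.$$

PROOF. The cases a = 0 and b = ∞ are immediate. Put z = min(b,Λ). The function ψ(·,b) is nondecreasing and concave, and vanishes at 0. Hence ψ(a,b) ≥ min(a,Λ)·ψ(z,b)/z. It remains to bound ψ(z,b)/z.

If b ≤ 2, then ψ(b,b) ≥ (1 − e^{−b})² ≥ b²/9. The ratio is at least b/Λ.

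If 2 < b ≤ Λ/2, then ψ(b,b) ≥ b − ln 2 ≥ b/2. Again the ratio is at least b/Λ.

If b > Λ/2, then ψ(z,b) ≥ z − e^{z−b}. The ratio is at least 1 − (2/Λ)e^{z−b}. On the other hand e^{−b/Λ} ≥ e^{−1}e^{z−b}, so

$$\exp\big(-e^{-b/\Lambda}/224\big)\le 1-\frac{e^{z-b}}{448\,e}.$$

Since 2/Λ < 1/(448e), the lemma follows. ∎

**PROPOSITION 4.4.** *If a plain derivation D covers h, then c(h) ≤ λ(CF_{p_N}(D))/Λ.*

PROOF. We use induction on D. The claim is clear for **0** and **1**. For e_i we have c(e_i) ≤ 1/w = λ(p_N)/Λ.

For parallel composition the weights add and c is subadditive. For conjunction the weight is the smaller of the two, and c is nondecreasing.

For sequential composition, let the parts cover h₁ and h₂ and have weights a ≤ b. The induction hypothesis and the bound c ≤ 1 give c(h₁) ≤ min(a,Λ)/Λ. The induction hypothesis and (2) bound c(h₂) by the second minimum in Lemma 4.1. Hence c(h) ≤ c(h₁)c(h₂) ≤ ψ(a,b)/Λ. ∎

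### 4.4. Summary

The worst-case loss of plain derivations is now determined up to a factor log log ℓ.

**THEOREM 4.1.**

1. *Let h have width at most ℓ, where ℓ ≥ 2, and let p be a number with P_p(h) ≤ 1/2. Then some plain derivation covering h has certainty factor at most 1/2 at p/(C ln ℓ).*
2. *For N = 2^d, the hypothesis h_N is a conjunction of N disjunctions. Every plain derivation D covering it satisfies*
$$CF_{p_N}(D)\ge 1-e^{-625}.$$
*Nevertheless P_{K_N p_N}(h_N) → 0 as d → ∞, where K_N is of order log N / log log N. The lower bound also holds for any combination functions as in Proposition 3.1.*

PROOF. For (1), take 𝒢 from Proposition 2.2. Compose the pieces of each S ∈ 𝒢 sequentially, and compose the results in parallel. The certainty factor is at most the sum in that proposition.

For (2), inequality (1) and Proposition 4.4 give

$$1=\mu(h_N)\le 4c(h_N)\le 4\lambda\big(CF_{p_N}(D)\big)/\Lambda .$$

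So the weight is at least 625. The remaining statements are Propositions 4.1 and 3.1. ∎

## 5. AN ANALYSIS OF DERIVATIONS WITH CASES

Both kinds of question in a consultation overestimate. A case question is nearly harmless when the answer has little effect. A rule question is efficient when a positive answer has a large effect. We choose between them accordingly, and stop when the accumulated effect becomes substantial. The event that we stop lies in a positive hypothesis of probability at most 1/2, which is in turn bounded by a derivation. This supplies a gain that absorbs the errors.

Put R = 256. In Sections 5.1 and 5.2, fix p with 0 < p_i ≤ 1/64. Write P for P_p, and write CF for the certainty factor at p/R². We prove the following statement by induction on m.

**(S_m)** *Every positive h that depends on at most m pieces of evidence is covered by a derivation D with*

$$\lambda(CF(D))\le\lambda(P(h))/R .$$

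For m = 0 we use **0** or **1**. In the inductive step we number the relevant pieces 1,…,m and ask about them in this order.

### 5.1. Unlikely Hypotheses

**PROPOSITION 5.1.** *Assume (S_{m−1}). Let h be positive, depend on at most m pieces of evidence, and have θ = P(h) ≤ 1/16. Then h is covered by a derivation D with λ(CF(D)) ≤ θ/(4R).*

PROOF. If θ = 0, then h is empty and we take **0**. Otherwise put γ = 4θ ≤ 1/4.

*The tree.* For a node ω put a(ω) = P(h_ω). The question at ω is a rule question if its yes-child ω₁ has a(ω₁) ≥ 2γ. Otherwise it is a case question.

Let A(ω) be the sum of p_i·a(ρ₁) over the rule questions ρ strictly above ω. Here e_i is the evidence asked at ρ, and ρ₁ is the yes-child of ρ.

A node that is not a rule leaf becomes a deferred leaf as soon as a(ω) ≥ γ or A(ω) ≥ γ. The root is not deferred. Any node at depth m that is neither a rule leaf nor deferred has a(ω) = 0, and receives the derivation **0**. Rule leaves and deferred leaves receive derivations from (S_{m−1}).

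At an inner node, a and A are both less than γ, and p_i·a(ω₁) ≤ a(ω). A negative answer cannot increase a, and a positive answer to a case question leaves a below 2γ. Hence

$$A<2\gamma\ \text{ at every node},\qquad a<2\gamma\ \text{ at every deferred leaf}.\tag{3}$$

*The intermediate hypothesis.* Let g consist of the outcomes that contain Y(ω) for some deferred leaf ω.

A positive answer to a case question at the last step gives a < 2γ < 1, hence a = 0, and leaves A unchanged. So it never produces a deferred leaf. Therefore g does not depend on e_m.

We claim that P(g) ≤ 1/2. Let X ⊇ Y(ω) with ω deferred, and answer *all* questions according to X. Suppose this walk reaches a node ω′ at the depth of ω that is not a rule leaf.

At each step, the answers of X dominate those on the path to ω. Since h is positive, each rule question on the path to ω corresponds to a rule question on the path to ω′, and its contribution to A is at least as large. Thus a(ω′) ≥ a(ω) and A(ω′) ≥ A(ω), so ω′ is deferred.

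Otherwise the walk has already ended in a rule leaf or a deferred leaf. In every case its final leaf τ has a(τ) ≥ γ or A(τ) ≥ γ.

For X drawn from P we have E a(τ) = θ. Summing over the rule questions gives

$$E\,A(\tau)=\sum_{\text{rule leaves }\rho_1}\Pr(\tau=\rho_1)\,a(\rho_1)\le\theta .$$

Markov's inequality now gives P(g) ≤ 2θ/γ = 1/2. By (S_{m−1}), g is covered by a derivation with

$$CF(D_g)\le\lambda(1/2)/R\le 1/R .$$

*The certainty factor.* At a rule leaf ρ₁ we have CF(D_{ρ₁}) ≤ 2a(ρ₁). This is trivial if a(ρ₁) ≥ 1/2, and follows from (S_{m−1}) otherwise. All other leaves have t = 0. Using x ⊕ y ≤ x + y and (3), we obtain

$$t(\text{root})\le \frac{2}{R^2}\max_\omega A(\omega)\le\frac{4\gamma}{R^2}=\frac{16\theta}{R^2}.$$

At the deferred leaves, (3) and (S_{m−1}) give M ≤ λ(2γ)/R ≤ 16θ/R. Hence

$$CF(D)\le t(\text{root})+CF(D_g)\,M\le\frac{32\theta}{R^2}=\frac{\theta}{8R}.$$

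The weight is at most twice this number. ∎

### 5.2. The Remaining Hypotheses

Proposition 5.1 gives more than (S_m) requires. We use the surplus to split an unlikely part off an arbitrary hypothesis.

**PROPOSITION 5.2.** *(S_{m−1}) implies (S_m).*

PROOF. Let h depend on at most m pieces of evidence. If P(h) ≤ 1/16, apply Proposition 5.1. If P(h) = 1, take **1**.

Otherwise put f(ω) = 1 − P(h_ω) and f₀ = 1 − P(h). We use case questions only. A node becomes a non-deferred leaf as soon as

$$f(\omega)\ge e^{1/32}f_0 .$$

Such a leaf is not the root, so it receives a derivation from (S_{m−1}). The weight of that derivation is at most

$$\big(\lambda(P(h))-1/32\big)/R .$$

Since e^{1/32}f₀ < 1, every remaining node at depth m has f = 0. These nodes are the deferred leaves, and receive the derivation **1**.

Let g be the event that the walk according to X ends in a deferred leaf. Enlarging X can only decrease f at each depth. So g is positive. It contains Y(ω) for each deferred leaf ω, and depends on at most m pieces of evidence.

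A single answer multiplies f by at most 1/(1 − p_i) ≤ 64/63. The value of f at the final leaf has mean f₀ and vanishes on g. Therefore

$$f_0\le\big(1-P(g)\big)\,\tfrac{64}{63}\,e^{1/32}f_0 .$$

It follows that

$$P(g)\le\lambda(P(g))\le \tfrac1{32}+\ln\tfrac{64}{63}<\tfrac1{16}.$$

By Proposition 5.1, g is covered by a derivation of weight at most 1/(64R).

Weights add under ⊕. So the consultation has weight at most

$$\frac{\lambda(P(h))-1/32}{R}+\frac1{64R}\le\frac{\lambda(P(h))}R .\qquad∎$$

### 5.3. Summary

So far the derivation has depended on the probabilities of the evidence. Conjunction removes this dependence.

**THEOREM 5.1.** *Let K = 2²². Every positive hypothesis h is covered by a derivation with cases D such that*

$$P_p(h)\ \le\ CF_p(D)\ \le\ P_{Kp}(h)\qquad\text{for all }p\in[0,1]^n .$$

PROOF. The first inequality is Theorem 3.1.

For the second, first fix p with all p_i > 0. Let h′ be obtained from h by making every e_i with Kp_i ≥ 1 true. Then h ⊆ h′. On the remaining evidence put p′_i = Kp_i/64. These numbers are at most 1/64, and p′_i/R² = p_i.

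Statement (S_n), applied to h′ and p′, gives a derivation D^p that covers h′, and hence h. It satisfies

$$CF_p(D^p)\le P_{p'}(h')\le P_{Kp}(h).$$

As p varies, only finitely many derivations D^p occur. Indeed, each inductive step chooses among finitely many trees and intermediate hypotheses, and among finitely many derivations constructed before.

Let D be the conjunction of all the D^p. It covers h, and its certainty factor is the minimum of theirs. So the second inequality holds whenever all p_i > 0. Both sides are continuous in p, so it holds for all p. ∎

For large N, the hypothesis h_N separates the two kinds of derivation almost completely. At p_N, every plain derivation has a certainty factor of at least 1 − e^{−625}. Since K_N → ∞, the derivation of Theorem 5.1 has a certainty factor tending to 0.

## 6. CONCLUSION

We have measured the combination functions of the certainty factor model by the best sound derivation that they allow. For equally likely evidence, compare the probability p at which a hypothesis becomes an even bet with the supremum of the p at which some derivation gives at most 1/2. Over hypotheses of width at most ℓ, the largest ratio is as follows.

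| method | worst-case ratio |
|---|---|
| union bound | of order log ℓ, by [12, 13] |
| plain derivations | at least of order log ℓ / log log ℓ, at most of order log ℓ |
| derivations with cases | at most 2²² |

The two functions justified in [1] do not suffice for a bounded loss, even when they are supported by the Harris and van den Berg–Kesten inequalities and by the minimum. The maximum, applied to cases, makes the loss independent of the hypothesis.

The results concern upper bounds, confirming evidence and independent pieces of evidence. We have not bounded the size of the derivations in Theorem 5.1, and have made no attempt to optimise K. It remains open whether the factor log log ℓ in Theorem 4.1 can be removed, and whether the same lower bound holds with polynomially many pieces of evidence.
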